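# Well-Chosen Rounding Regularizes Matrices of Every Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding is known to push the smallest singular value of a tall-and-thin matrix away from zero. We ask what can be guaranteed when the entries are rounded up or down by choice rather than by chance. We show that every real $n\times d$ matrix with $n\ge d$ has a rounding to a grid of spacing $h$ whose smallest singular value is at least a constant times $h\sqrt{n-d+1}$, and that this order is optimal. For square matrices the optimal guarantee is exactly $h/2$, whereas stochastic rounding can guarantee at most $O(h/\sqrt n)$. More generally, a single rounding makes the $j$th singular value at least a constant times $h\sqrt{n-j+1}$ for every $j$. The proof starts from the rounding of maximal volume and repairs its few weak directions with tools from discrepancy theory.

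## 1 Introduction

Rounding is usually regarded as a source of error, but it can also improve a matrix. Dexter, Boutsikas, Ma, Ipsen and Drineas [5] showed that stochastic rounding (SR) acts as a regularizer. If $A$ has many more rows than columns, and the rounding errors have enough variance, then the rounded matrix is far from rank deficient even when $A$ is not.

SR replaces each entry by one of the two representable numbers that enclose it, independently and without bias. For an $n\times d$ matrix it therefore draws one of $2^{nd}$ candidates, each of which is accurate to within one grid step. The results of [5] describe a typical candidate. This suggests a different question:

*How well does the best rounding of a matrix regularize it, and does the matrix still have to be tall?*

### 1.1 Our results

Let $A\in\mathbb R^{n\times d}$ with $n\ge d\ge2$, and let $\tilde A$ range over its roundings to the grid $h\mathbb Z$. Theorems 4.1 and 4.6 show that, for an absolute constant $c>0$,

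$$
c\,\frac h2\sqrt{n-d+1}\ \le\ \inf_A\,\max_{\tilde A}\,\sigma_d(\tilde A)\ \le\ \frac h2\sqrt{n-d+1}. \tag{1}
$$

Four comments put (1) in context.

1. The lower bound needs no assumption on the aspect ratio, on the norm of $A$, or on the position of the entries between grid points.
2. For square matrices the quantity in (1) equals $h/2$. This exceeds any possible guarantee for SR by a factor of order $\sqrt n$ (Section 4.1). For very tall matrices with entries midway between grid points, the bound of [5] is asymptotic to $h\sqrt n/2$. There, (1) shows that no rounding rule has an asymptotically better worst case than SR.
3. One rounding satisfies $\sigma_j(\tilde A)\ge \frac{ch}{2}\sqrt{n-j+1}$ for all $j$ simultaneously. This is optimal, up to a constant, for every tail sum $\sum_{i\ge j}\sigma_i^2$ with $j\ge2$.
4. Our value of $c$ is very small. However, the rounding of maximal volume satisfies the explicit bound
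$$
\sigma_d(\tilde A)\ \ge\ \frac h2\max\Big\{1,\sqrt{\tfrac{2(n-d)}{4+\log d}}\Big\}. \tag{2}
$$
For $d\le10^6$ this is within a factor $\sqrt{10}$ of the upper bound in (1). A deterministic local search attains (2), up to a factor $1+\varepsilon$, in polynomially many steps.

Maximizing the volume does not by itself prove Theorem 4.1, since it can lose a logarithm (Appendix C). We show that it leaves few small singular values. We lift these by moving slightly towards non-representable values, and then return to the grid with the theorem of Kyng, Luh and Song [11].

Section 2 collects background and Section 3 reviews prior work. Section 4 contains the bounds, Section 5 the algorithm, and Section 6 open questions. Two auxiliary proofs and an example are in the appendices.

## 2 Background

We fix notation in Section 2.1 and the rounding model in Section 2.2. Sections 2.3 and 2.4 recall the probabilistic and discrepancy estimates that we need.

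### 2.1 Notation

The singular values of $B\in\mathbb R^{n\times d}$ are $\sigma_1(B)\ge\dots\ge\sigma_d(B)$. Its pseudoinverse is $B^+$, and its volume is $\operatorname{vol}(B)=\det(B^TB)^{1/2}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$. Logarithms are natural, and $\operatorname{sign}(0)=1$. Throughout, $r=n-d$.

### 2.2 Roundings as vertices of a box

Let $\mathcal F\subset\mathbb R$ be the set of representable numbers. For each entry $A_{ij}$, fix two consecutive elements of $\mathcal F$ that enclose it, and let $h_{ij}>0$ be their distance. A *rounding* of $A$ replaces every entry by one of its two enclosing numbers.

If no entry lies in $\mathcal F$, the roundings are exactly the possible outcomes of SR. An entry that does lie in $\mathcal F$ is allowed to move by one step. Without such a convention, a singular representable matrix could not be regularized.

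The roundings are the vertices of a box. If all $h_{ij}$ equal $h$, scaling by $2/h$ turns this box into a cube

$$
\mathcal Q(C)=\{C+E:\ |E_{ij}|\le1\}.
$$

By the Cauchy–Binet formula, $\operatorname{vol}(B)$ is the Euclidean norm of the vector of maximal minors of $B$. Hence it is convex in each entry. Its maximum over a box is positive and is attained at a vertex.

### 2.3 Gaussian estimates

Let $z$ be a standard Gaussian vector. If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(z)\le L^2$, and each of the events $\pm(f(z)-\mathbb Ef(z))>sL$ has probability at most $e^{-s^2/2}$ [1]. The unit sphere of $\mathbb R^k$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^k$ points. For every vector $u$,

$$
\mathbb E\big[\|u\|\operatorname{sign}(u^Tz)\,z\big]=\sqrt{2/\pi}\;u. \tag{3}
$$

The next lemma is a case of the little Grothendieck inequality; see [14].

**Lemma 2.1.** If $M$ is positive semidefinite, then
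$$\max_jM_{jj}\cdot\max_{\|y\|_\infty\le1}y^TMy\ \ge\ \tfrac2\pi\|M\|_F^2.$$

*Proof.* Scale so that $\max_jM_{jj}=1$. Let $u_j$ be the rows of $M^{1/2}$, and set $y_j=\|u_j\|\operatorname{sign}(u_j^Tz)$. By (3), the covariance of $y-\sqrt{2/\pi}\,M^{1/2}z$ is $\mathbb E[yy^T]-\frac2\pi M$. This matrix is therefore positive semidefinite, and $\mathbb E[y^TMy]\ge\frac2\pi\operatorname{tr}M^2$. ∎

### 2.4 Two discrepancy theorems

**Theorem 2.2** (Corollary 1.5 in [13]). Suppose that $\sum_iu_iu_i^T=I$ and $\|u_i\|^2\le\delta$ for all $i$. For every integer $L\ge1$, the indices can be partitioned into $L$ classes $S$, each with $\|\sum_{i\in S}u_iu_i^T\|\le(L^{-1/2}+\delta^{1/2})^2$.

**Theorem 2.3** (Theorem 1.4 in [11]). Let $\xi_i$ be independent, finitely supported random variables with mean zero and variances $s_i$, and let $w_i$ be vectors. Some outcome satisfies
$$\Big\|\sum_i\xi_iw_iw_i^T\Big\|\le4\,\Big\|\sum_is_i(w_iw_i^T)^2\Big\|^{1/2}.$$

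We use the second theorem in a nonsymmetric form.

**Corollary 2.4.** For the same $\xi_i$ and any vectors $x_i,y_i$, some outcome satisfies $\|\sum_i\xi_ix_iy_i^T\|\le8\sqrt v$, where
$$v=\max\Big\{\Big\|\sum_is_i\|y_i\|^2x_ix_i^T\Big\|,\ \Big\|\sum_is_i\|x_i\|^2y_iy_i^T\Big\|\Big\}.$$

*Proof.* Discard zero terms, and rescale each pair so that $\|x_i\|=\|y_i\|$ without changing $x_iy_i^T$ or $v$. Stack $x_i$ on $y_i$ to form $w_i$. Then $x_iy_i^T$ is a block of $w_iw_i^T$, and
$$(w_iw_i^T)^2\preceq4\operatorname{diag}\big(\|y_i\|^2x_ix_i^T,\ \|x_i\|^2y_iy_i^T\big).$$
Now apply Theorem 2.3. ∎

## 3 Prior work

The increase of small singular values in lower precision was studied in [2]. The bound for SR in [5] is effective when $d=o((n/\log n)^{1/4})$. Ma, Yu and Drineas [12] extend it to $d\le\eta_0n$ for a constant $\eta_0$, and they bound expected tail sums of singular values under a spectral gap assumption. Their bound on $\sigma_d$ does not cover $d\approx n$.

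Random perturbations of a fixed matrix are the subject of smoothed analysis; see [19] for Gaussian noise and [3, 10, 20] for discrete noise. The closest result to Theorem 4.1 is due to Tikhomirov [21], who allows an arbitrary fixed matrix. It implies Theorem 4.1 for $n\ge(1+\delta)d$, with a constant that depends on $\delta$. Our contribution is a constant that is uniform over all shapes, which independent noise cannot provide. Adaptive perturbations have also been considered in connection with backward error [4].

It is known that a suitable diagonal sign matrix makes any square matrix invertible; see [8]. For the cube centered at $C=0$, Dong and Rudelson [6] construct vertices with all singular values of order $\sqrt n$. Theorem 4.6 shows that this is impossible for general centers. We know of no earlier work that determines the order of the quantity in (1).

Maximizing a determinant to control an inverse goes back to Auerbach, and the proof of Theorem 4.2(a) is an argument of that kind. Nevskii and Ukhalov [15] give a related row-sum condition for $0/1$ matrices of maximal determinant. Local volume maximization is familiar from rank-revealing factorizations [9].

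## 4 Bounding the singular values of the best rounding

After an example in Section 4.1, we state the bounds for cubes in Section 4.2 and for roundings in Section 4.3. Sections 4.4–4.6 contain the proofs, and Section 4.7 shows tightness.

### 4.1 A simple example

Let $\mathcal F=\{-1,1\}$, and let $A$ be the $n\times n$ zero matrix. SR returns a matrix of independent signs. There is a constant $K$ such that, for large $n$, its smallest singular value is at most $K/\sqrt n$ with probability at least $0.99$ [18]. Yet $A$ has roundings with smallest singular value of order $\sqrt n$ [6]. So choice can do much better than chance.

Choice also has its limits. Let $\mathcal F=\mathbb Z$ and
$$A=\begin{bmatrix}200.5&10.5\\10.5&0.5\end{bmatrix}.$$
In all 16 roundings, $\tilde A_{21}\tilde A_{12}/\tilde A_{11}$ lies between $0.49$ and $0.61$, while $\tilde A_{22}\in\{0,1\}$. Changing $\tilde A_{22}$ by at most $0.61$ therefore makes the matrix singular, so $\sigma_2(\tilde A)\le0.61$.

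### 4.2 General sign perturbations

Our main theorem allows any real center $C$.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. For every $C\in\mathbb R^{n\times d}$ with $n\ge d$, some $E\in\{\pm1\}^{n\times d}$ satisfies
$$\sigma_j(C+E)\ge c\sqrt{n-j+1},\qquad1\le j\le d.$$

The proof gives $c=10^{-21}$, and we have not tried to optimize it. It rests on the following explicit bounds.

**Theorem 4.2.** Let $B$ be a vertex of $\mathcal Q(C)$ of maximal volume. Then

- (a) $\sigma_d(B)\ge1$;
- (b) $\sigma_d(B)^2\ge2r/(4+\log d)$;
- (c) $r\sum_{j=1}^d\sigma_j(B)^{-4}\le\pi^2/4$;
- (d) $\sigma_{d-k+1}(B)^2\ge k/12$ for $1\le k\le d$.

Part (c) is the key to removing the logarithm in (b). It shows that only $O(\eta^4r)$ singular values lie below $\eta\sqrt r$. The count $O(\eta^2r)$ given by (d) would not be enough for our argument.

### 4.3 Perturbations from rounding

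If all gaps equal $h$, then Theorem 4.1 gives the lower bound in (1) by scaling. Theorem 4.2 also applies to unequal gaps, and thus to floating point numbers.

**Corollary 4.3.** Let $\mathcal F$ be arbitrary, let $h=\min_{i,j}h_{ij}$, and let $\tilde A$ be a rounding of maximal volume. Then $2\tilde A/h$ satisfies (a)–(d). In particular, (2) holds.

*Proof.* The box of roundings contains a cube of side $h$ that has $\tilde A$ as a vertex. The matrix $\tilde A$ maximizes the volume on that cube. ∎

### 4.4 Proof of Theorem 4.2

For a vertex $B=C+E$ of full column rank, set
$$W=(B^TB)^{-1},\qquad G=(B^+)^T,\qquad P=I-BB^+.$$
Then $W=G^TG$ and $\operatorname{tr}P=\|P\|_F^2=r$. Denote the rows of $G$ by $g_i^T$. For all vectors $x$ and $y$,

$$
\frac{\operatorname{vol}(B+xy^T)^2}{\operatorname{vol}(B)^2}=(1+x^TGy)^2+(x^TPx)(y^TWy). \tag{4}
$$

To see this, take a thin QR factorization $B=QT$, and put $u=Q^Tx$ and $z=T^{-T}y$. The ratio is $\det(I+uz^T+zu^T+\|x\|^2zz^T)$. By Sylvester's determinant identity, this equals $(1+u^Tz)^2+(\|x\|^2-\|u\|^2)\|z\|^2$.

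**Row and column tests.** Fix a row $i$ and a vector $y\in\{0,\pm1\}^d$. Write $y=y'-y''$, where $y'$ and $y''$ have disjoint supports and $y'_j,y''_j\in\{0,E_{ij}\}$. Then $B-2e_iy'^T$ and $B-2e_iy''^T$ are vertices.

Say that $B$ *passes the test* $(i,y)$ if both vertices have squared volume at most $(1+\delta)\operatorname{vol}(B)^2$. Column tests $(j,x)$ are defined in the same way. A vertex of maximal volume passes all tests with $\delta=0$. We carry the tolerance $\delta=\varepsilon/n\ge0$ for use in Section 5.

Suppose that $B$ passes $(i,y)$. Define the linear map $\Lambda y=(g_i^Ty,\sqrt{P_{ii}}\,W^{1/2}y)$. By (4), both $2\Lambda y'$ and $2\Lambda y''$ lie within distance $\sqrt{1+\delta}$ of $(1,0)$. The triangle inequality gives the first of the following bounds, and a column test gives the second:

$$
(g_i^Ty)^2+P_{ii}\,y^TWy\le1+\delta,\qquad(x^TGe_j)^2+W_{jj}\,x^TPx\le1+\delta. \tag{5}
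$$

Expanding (4) also gives $P_{ii}\,y'^TWy'\le g_i^Ty'+\delta/4$, and likewise for $y''$. Since $y^TWy\le2y'^TWy'+2y''^TWy''$, we obtain

$$
P_{ii}\,y^TWy\le\delta+2\sum_j|G_{ij}|\,|y_j|. \tag{6}
$$

**Part (a).** Use (5) with $y=\operatorname{sign}(g_i)$ and with $x=\operatorname{sign}(Ge_j)$. Every row and every column of $G$ then has $\ell_1$ norm at most $\sqrt{1+\delta}$. The squared spectral norm is at most the product of the largest row and column $\ell_1$ norms. Hence $\sigma_d(B)^{-2}=\|G\|^2\le1+\delta$.

**Part (b).** Assume $r\ge1$. Let $v$ be a unit top eigenvector of $W$. Let $v_1^*\ge\dots\ge v_d^*$ be the absolute values of its entries, and put $v_{d+1}^*=0$. Let $y_\ell$ equal $\operatorname{sign}(v)$ on the $\ell$ entries of largest absolute value, and zero elsewhere.

Sum (6) over $i$ and use the column bound from part (a):
$$r\,y_\ell^TWy_\ell\le n\delta+2\sqrt{1+\delta}\,\ell\le2(1+\varepsilon)\ell.$$
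Since $v=\sum_\ell(v_\ell^*-v_{\ell+1}^*)y_\ell$, the triangle inequality and summation by parts give
$$\|W^{1/2}v\|\le\sqrt{\frac{2(1+\varepsilon)}r}\ \sum_\ell v_\ell^*\big(\sqrt\ell-\sqrt{\ell-1}\big).$$
For $\ell\ge2$ we have $(\sqrt\ell-\sqrt{\ell-1})^2\le\int_{\ell-1}^\ell\frac{ds}{4s}$. The Cauchy–Schwarz inequality now yields
$$\sigma_d(B)^{-2}=\|W\|\le(1+\varepsilon)\,\frac{4+\log d}{2r}.$$

**Part (c).** Take $\delta=0$. By convexity, (5) holds for all $x$ and $y$ with entries in $[-1,1]$. Therefore
$$\max_iP_{ii}\cdot\max_{\|y\|_\infty\le1}y^TWy\le1,\qquad\max_jW_{jj}\cdot\max_{\|x\|_\infty\le1}x^TPx\le1.$$
Multiply these inequalities, and apply Lemma 2.1 once to $W$ and once to $P$. This gives $\frac2\pi\|W\|_F^2\cdot\frac2\pi r\le1$.

**Part (d)** requires changing $k$ rows or columns at once. It is proved in Appendix A. ∎

### 4.5 Leaving the grid and returning to it

The first lemma supplies a perturbation that has small entries but acts strongly on a given subspace. Its proof is in Appendix B.

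**Lemma 4.4.** Let $U\in\mathbb R^{n\times q}$ and $V\in\mathbb R^{d\times k}$ have orthonormal columns, with rows $u_i^T$ and $v_j^T$. If $k\ge1$ and $q\ge2000k$, then some $Z\in\mathbb R^{n\times d}$ satisfies
$$|Z_{ij}|\le\|u_i\|\|v_j\|,\qquad\|Z\|\le100\sqrt q,\qquad\sigma_k(U^TZV)\ge\sqrt q/4.$$

The second lemma moves a point of the cube to a vertex, at a constant relative cost in every singular value.

**Lemma 4.5.** Let $\bar B\in\mathcal Q(C)$ have full column rank, and let $\bar W=(\bar B^T\bar B)^{-1}$. Suppose that
$$S_{ij}:=1-(\bar B_{ij}-C_{ij})^2\le s\,a_ib_j$$
for nonzero vectors $a\in[0,1]^n$ and $b\in[0,1]^d$, where

$$
s\|a\|\|b\|\,\|\bar W\|\le2^{-10},\qquad s\max\{\|a\|,\|b\|\}\,\|\bar W\|_F\le2^{-10}. \tag{7}
$$

Then some vertex $\tilde B$ satisfies $\sigma_j(\tilde B)\ge\sigma_j(\bar B)/4$ for all $j$.

*Proof.* Let $\xi_{ij}$ be the error made by stochastically rounding $\bar B_{ij}$ to $C_{ij}\pm1$. Its variance is $S_{ij}$.

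We split the entries in the manner of Varopoulos [22]. Let $\Omega=\{(i,j):a_i\|b\|\le b_j\|a\|\}$. The sum of $a_ib_j$ along any row of $\Omega$ is at most $\|a\|\|b\|$. The same bound holds along any column of the complement $\Omega^c$. Let $N_1$ and $N_2$ contain the errors $\xi_{ij}$ on $\Omega$ and on $\Omega^c$, respectively.

*First stage.* Put $x_i=\bar B^+e_i$, so that $\bar B^+N_1=\sum_\Omega\xi_{ij}x_ie_j^T$. We have $\sum_ix_ix_i^T=\bar W$ and $\sum_i\|x_i\|^4\le\|\bar W\|_F^2$. The two quantities in Corollary 2.4 are thus
$$\Big\|\sum_\Omega S_{ij}x_ix_i^T\Big\|\le s\|a\|\|b\|\|\bar W\|,\qquad\max_j\sum_{i:(i,j)\in\Omega}S_{ij}\|x_i\|^2\le s\|a\|\|\bar W\|_F.$$
By (7), some outcome has $\|\bar B^+N_1\|\le1/2$. Fix it, and let $B_1=\bar B+N_1$.

Projecting $B_1$ onto the range of $\bar B$ gives $\bar B(I+\bar B^+N_1)$. Hence $\sigma_j(B_1)\ge\sigma_j(\bar B)/2$ for all $j$. In particular, both norms of $W_1=(B_1^TB_1)^{-1}$ are at most four times those of $\bar W$.

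*Second stage.* Put $y_j=(B_1^+)^Te_j$, so that $N_2B_1^+=\sum_{\Omega^c}\xi_{ij}e_iy_j^T$. With rows and columns exchanged, the two quantities are at most $s\|a\|\|b\|\|W_1\|$ and $s\|b\|\|W_1\|_F$. Both are at most $2^{-8}$, so some outcome has $\|N_2B_1^+\|\le1/2$. The vertex
$$\tilde B=B_1+N_2=(I+N_2B_1^+)B_1$$
satisfies $\sigma_j(\tilde B)\ge\sigma_j(B_1)/2$ for all $j$. ∎

### 4.6 Proof of Theorem 4.1

#### Outline of proof

There are four steps.

1. We start at a vertex $B$ of maximal volume, which has few weak directions.
2. We move into the cube to make room for a perturbation. This can create new weak directions, which need further room. We show that the process stops.
3. We use the room to lift all weak directions with Lemma 4.4.
4. We check that the other singular values survive, and return to a vertex with Lemma 4.5.

#### Proof

Set $\eta=10^{-13}$, $t=10^{-6}\eta$ and $\theta=\eta\sqrt r$. We must bound $\sigma_{d-\ell+1}$ from below by $c\sqrt{r+\ell}$, for $1\le\ell\le d$.

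**Step 1.** Let $B=C+E$ be a vertex of maximal volume, with $W$ and $P$ as in Section 4.4. Let $\mathcal V_0$ be spanned by the right singular vectors whose singular values are less than $\theta$, and let $k=\dim\mathcal V_0$.

If $k=0$, which includes the case $r=0$, then Theorem 4.2(d) gives $\sigma_{d-\ell+1}(B)^2\ge\max\{\eta^2r,\ell/12\}$, and we are done. Otherwise Theorem 4.2(c) gives

$$
1\le k\le\theta^4\|W\|_F^2\le2.5\,\eta^4r. \tag{8}
$$

**Step 2.** Put $a_i=\sqrt{P_{ii}}$, so that $\|a\|^2=r$. For a subspace $\mathcal V\subset\mathbb R^d$, define
$$M(\mathcal V)_{ij}=a_iE_{ij}\|P_{\mathcal V}e_j\|.$$
Then $\|M(\mathcal V)\|_F^2=r\dim\mathcal V$. Enlarging $\mathcal V$ increases the column weights $\|P_{\mathcal V}e_j\|$, so it cannot decrease $\|M(\mathcal V)^Ty\|$ for any $y$.

We choose orthonormal vectors $y_1,y_2,\dots\in\mathbb R^n$ one at a time. After $m\ge0$ choices, let
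$$\mathcal Y_m=\operatorname{span}\{y_1,\dots,y_m\},\qquad\mathcal V_m=\mathcal V_0+B^+\mathcal Y_m.$$
If a unit vector $y\perp\mathcal Y_m$ has $\|M(\mathcal V_m)^Ty\|^2>2r$, take it as $y_{m+1}$. Otherwise stop. After $m\ge1$ choices, monotonicity gives
$$2rm<\sum_{i\le m}\|M(\mathcal V_m)^Ty_i\|^2\le\|M(\mathcal V_m)\|_F^2\le r(k+m).$$
So the process stops with $m<k$.

Call the final objects $\mathcal Y$, $\mathcal V$ and $M$, and put $b_j=\|P_{\mathcal V}e_j\|$. Then

$$
\dim\mathcal Y\le k,\qquad\|b\|^2=\dim\mathcal V\le2k,\qquad\|(I-P_{\mathcal Y})M\|\le\sqrt{2r}. \tag{9}
$$

Since $\mathcal V$ contains both $B^+\mathcal Y$ and $\mathcal V_0$,

$$
(I-P_{\mathcal V})B^+P_{\mathcal Y}=0,\qquad\|(I-P_{\mathcal V})B^+\|\le1/\theta. \tag{10}
$$

**Step 3.** Let $\mathcal U$ be the orthogonal complement of $\operatorname{range}(B)+\mathcal Y+M\mathcal V$. By (8) and (9),
$$r\ge\dim\mathcal U\ge r-3k\ge r/2\ge2000\dim\mathcal V.$$
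Also $\|P_{\mathcal U}e_i\|\le a_i$, because $\mathcal U\subset\operatorname{range}(P)$. Apply Lemma 4.4 to orthonormal bases of $\mathcal U$ and $\mathcal V$. It gives a matrix $Z$ with
$$|Z_{ij}|\le a_ib_j,\qquad\|Z\|\le100\sqrt r,\qquad\|P_{\mathcal U}Zv\|\ge\tfrac16\sqrt r\,\|v\|\quad\text{for }v\in\mathcal V.$$
Define $\Delta=t(Z-M)$ and $\bar B=B+\Delta$. Then
$$\bar B_{ij}-C_{ij}=E_{ij}\big(1-t(a_ib_j-E_{ij}Z_{ij})\big),$$
so $\bar B\in\mathcal Q(C)$. Moreover,

$$
|\Delta_{ij}|\le2t\,a_ib_j,\qquad\|(I-P_{\mathcal Y})\Delta\|\le102\,t\sqrt r. \tag{11}
$$

We claim that

$$
\sigma_d(\bar B)\ge t\sqrt r/10=10^{-7}\theta. \tag{12}
$$

Suppose instead that a unit vector $x$ has $\|\bar Bx\|<t\sqrt r/10$. Write $x=v+w$ with $v\in\mathcal V$ and $w\perp\mathcal V$. From $x=B^+(\bar Bx-\Delta x)$ and (10),
$$w=(I-P_{\mathcal V})B^+\big(\bar Bx-(I-P_{\mathcal Y})\Delta x\big).$$
Hence $\|w\|\le103\,t\sqrt r/\theta=1.03\cdot10^{-4}$. On the other hand, the choice of $\mathcal U$ gives
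$$P_{\mathcal U}\bar Bx=tP_{\mathcal U}Zv+P_{\mathcal U}(I-P_{\mathcal Y})\Delta w.$$
Therefore $\|\bar Bx\|\ge t\sqrt r\,(\|v\|/6-102\|w\|)\ge0.15\,t\sqrt r$. This contradiction proves (12).

**Step 4.** By Mirsky's inequality, (9) and (11),
$$\sum_j\big(\sigma_j(\bar B)-\sigma_j(B)\big)^2\le\|\Delta\|_F^2\le8t^2rk\le k\theta^2/4.$$
Call $j$ *exceptional* if $\sigma_j(B)<\theta$ or $|\sigma_j(\bar B)-\sigma_j(B)|>\theta/2$. At most $2k$ indices are exceptional. All other indices satisfy $\sigma_j(\bar B)\ge\sigma_j(B)/2$.

Let $\ell\ge r$, so that $\ell\ge4k$. One of the indices $d-\ell+1,\dots,d-\ell+1+2k$ is not exceptional, and Theorem 4.2(d) gives
$$\sigma_{d-\ell+1}(\bar B)\ge\tfrac12\sqrt{(\ell-2k)/12}\ge\sqrt\ell/10.$$
For $\ell<r$ we use (12). In both cases,

$$
\sigma_{d-\ell+1}(\bar B)\ge10^{-7}\eta\sqrt{(r+\ell)/2}. \tag{13}
$$

It remains to verify the hypotheses of Lemma 4.5. We have $S_{ij}\le2|\Delta_{ij}|\le4t\,a_ib_j$, so we take $s=4t$. By (12), $\|\bar W\|\le10^{14}/(\eta^2r)$. Separating the exceptional indices and using (8),
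$$\|\bar W\|_F^2\le16\|W\|_F^2+2k\cdot10^{28}\theta^{-4}\le10^{30}/r.$$
Finally, $\|b\|\le\|a\|=\sqrt r$ and $\|a\|\|b\|\le\sqrt{2kr}\le\sqrt5\,\eta^2r$.

The two left-hand sides in (7) are thus at most $10^9\eta$ and $4\cdot10^9\eta$. Both are below $2^{-10}$. Lemma 4.5 and (13) now prove the theorem with $c=10^{-21}$. ∎

### 4.7 Theorem 4.1 is tight

Summing the squared bounds of Theorem 4.1 gives a rounding to $\mathbb Z$ with
$$\sum_{i\ge j}\sigma_i(\tilde A)^2\ge\tfrac{c^2}8(n-j+1)(d-j+1)\qquad\text{for all }j.$$
The next theorem matches this order. Its case $j=d$ is the upper bound in (1). Together with Theorem 4.2(a), it gives the exact value $h/2$ for square matrices.

**Theorem 4.6.** Let $2\le j\le d\le n$ and $\varepsilon>0$. There is an $A\in\mathbb R^{n\times d}$ all of whose roundings to $\mathbb Z$ satisfy
$$\sum_{i=j}^d\sigma_i(\tilde A)^2\le\tfrac14(n-j+1)(d-j+1)+\varepsilon.$$

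*Proof.* Let $L$ be a large integer, and let $\mathbf 1$ denote a vector of ones. Obtain $A$ by adding $1/2$ to every entry of
$$A_0=\begin{bmatrix}2L^2I_{j-1}&L\,e_1\mathbf 1^T\\L\,\mathbf 1e_1^T&0\end{bmatrix}.$$
Every rounding has the form $\tilde A=A_0+X$ with $X\in\{0,1\}^{n\times d}$. As $L\to\infty$, the Schur complement of its leading block is
$$\tilde A_{22}-\tilde A_{21}\tilde A_{11}^{-1}\tilde A_{12}=X_{22}-\tfrac12\mathbf 1\mathbf 1^T+O(1/L),$$
uniformly in $X$. Its entries are $\pm\frac12+O(1/L)$. Subtracting it from $\tilde A_{22}$ turns $\tilde A$ into a matrix of rank $j-1$. The Eckart–Young theorem completes the proof. ∎

## 5 Computing a good rounding

The proofs of Theorem 4.2(a) and (b) use only a short list of tests. They therefore give an algorithm, which we state in exact arithmetic.

**Theorem 5.1.** Let $\mathcal F=h\mathbb Z$, $\alpha=\max_{i,j}|A_{ij}|/h$ and $0<\varepsilon\le1$. A deterministic local search finds a rounding with
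$$\sigma_d(\tilde A)^2\ge\frac{h^2}{4(1+\varepsilon)}\max\Big\{1,\frac{2(n-d)}{4+\log d}\Big\}.$$
It makes at most $2\varepsilon^{-1}nd\log\big(n(1+\alpha)^2\big)$ updates. Each update needs one singular value decomposition and $O(nd)$ evaluations of (4).

*Proof.* First build a rounding of full column rank, one column at a time. A rounded column and its $n$ single-entry modifications span $\mathbb R^n$, so one of them lies outside the span of the earlier columns.

At the current vertex, run the following tests with $\delta=\varepsilon/n$:

- the row tests $(i,\operatorname{sign}(g_i))$ and $(i,y_\ell)$, for all $i$ and $\ell$;
- the column tests $(j,\operatorname{sign}(Ge_j))$, for all $j$.

If a test fails, move to a vertex that caused the failure and repeat. If all tests pass, Section 4.4 gives the stated bound.

The number $\operatorname{vol}(\tilde A/h)^2$ is a positive integer. By Hadamard's inequality it is at most $(n(1+\alpha)^2)^d$. Each update multiplies it by more than $1+\varepsilon/n\ge e^{\varepsilon/(2n)}$. ∎

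## 6 Future work

First, we do not know the best constant in (1) for $n>d$. Does every cube $\mathcal Q(C)$ have a vertex with $\sigma_d\ge\sqrt{n-d+1}$? This holds for $n=d$ by Theorem 4.2(a), and trivially for $d=1$.

Second, our algorithm loses a factor $\sqrt{\log d}$, and so does our bound for unequal gaps. Recent algorithms for rank-one matrix discrepancy [7] may remove the first loss.

Third, our bounds are optimal in the worst case, and the matrices in Theorem 4.6 have large entries. For a given $A$, does some rounding always satisfy $\sigma_d(\tilde A)\ge c\,\sigma_d(A)$? Our roundings are also biased. It would be useful to know how much of (1) an unbiased scheme with dependent entries can retain.

## Appendix A. Proof of Theorem 4.2(d)

For a matrix $F$ with $k$ columns, let $\mu(F)$ be the largest absolute value of a $k\times k$ minor. We first bound minors and then pass to eigenvalues, in the spirit of the Weyl inequalities for operators on Banach spaces [17].

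**Changing $k$ rows or columns.** We claim that

$$
\mu(GY)\le1\ \text{ for }Y\in[-1,1]^{d\times k},\qquad\mu(G^TX)\le1\ \text{ for }X\in[-1,1]^{n\times k}. \tag{14}
$$

By Cauchy–Binet and Cauchy–Schwarz, every $B'\in\mathcal Q(C)$ satisfies
$$|\det(B^+B')|\le\operatorname{vol}(B')/\operatorname{vol}(B)\le1.$$
Fix a set $S$ of $k$ rows and signs $s_1,\dots,s_k$. Form $B'$ by replacing the rows $E_S$ of $E$ with $\operatorname{diag}(s)Y^T$. Then
$$\det(B^+B')=\det\big(I_k-E_SG_S^T+\operatorname{diag}(s)Y^TG_S^T\big).$$
This expression is affine in each $s_i$. Multiplying by $s_1\cdots s_k$ and averaging over the signs leaves $\det(G_SY)$. This proves the first half of (14). Replacing $k$ columns of $E$ with $X\operatorname{diag}(s)$ proves the second.

**From bounded entries to all matrices.** Let $R$ be $G$ or $G^T$. We claim that every $F$ with $k$ columns satisfies

$$
\mu(RF)\le\kappa\,\mu(F),\qquad\kappa=\frac{(\pi k/2)^{k/2}}{k!}. \tag{15}
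$$

We may assume that $F$ has rank $k$. Denote its rows by $f_j^T$. As in [16], choose a probability vector $\lambda$ that maximizes the determinant of $M=\sum_j\lambda_jf_jf_j^T$. Differentiating $\log\det M$ in the direction of the $j$th vertex of the simplex gives $f_j^TM^{-1}f_j\le k$.

Put $T=(kM)^{1/2}$. The rows $u_j^T$ of $FT^{-1}$ then have norm at most one. By Cauchy–Binet,

$$
(\det T)^2=k^k\sum_{|J|=k}\det(F_J)^2\prod_{j\in J}\lambda_j\le\frac{k^k}{k!}\,\mu(F)^2. \tag{16}
$$

Let $\Gamma$ be a $k\times k$ standard Gaussian matrix with columns $z_\ell$, and set $Y_{j\ell}=\|u_j\|\operatorname{sign}(u_j^Tz_\ell)$. Fix $k$ rows $R_S$ of $R$. Expand both determinants below, and use the independence of the columns together with (3):
$$\mathbb E\big[\det(R_SY)\det\Gamma\big]=k!\,\det\mathbb E\big[R_SYe_1z_1^T\big]=k!\,(2/\pi)^{k/2}\det(R_SFT^{-1}).$$
By (14), the left side is at most $\mathbb E|\det\Gamma|\le\sqrt{k!}$ in absolute value. Together with (16), this proves (15).

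**Conclusion.** Let the columns of $F$ be orthonormal eigenvectors for the $k$ largest eigenvalues $w_1\ge\dots\ge w_k$ of $W=G^TG$. Applying (15) twice gives
$$w_1\cdots w_k\,\mu(F)=\mu(G^TGF)\le\kappa^2\mu(F).$$
Since $k!\ge(k/e)^k$, we conclude that
$$\sigma_{d-k+1}(B)^{-2}=w_k\le\kappa^{2/k}\le\frac{\pi e^2}{2k}<\frac{12}k.\qquad∎$$

## Appendix B. Proof of Lemma 4.4

Set $Z_{ij}=0$ if $u_i=0$ or $v_j=0$, and discard those rows of $U$ and $V$. Let $\Gamma$ be a $q\times k$ standard Gaussian matrix, and define
$$Z_{ij}=\|u_i\|\|v_j\|\sin\Big(\frac{u_i^T\Gamma v_j}{\|u_i\|\|v_j\|}\Big).$$
The entrywise bound is immediate. For any matrices $U$ and $V$, this formula is odd in $\Gamma$ and satisfies

$$
\|Z(\Gamma)-Z(\Gamma')\|_F\le\|U(\Gamma-\Gamma')V^T\|_F\le\|U\|\|V\|\|\Gamma-\Gamma'\|_F. \tag{17}
$$

**Upper bound.** Choose an integer $L$ such that every row of $U$ and $V$ has squared norm at least $1/L$. Replace $u_i$ by $n_i=\lceil L\|u_i\|^2\rceil$ copies of $u_i/\sqrt{n_i}$, and treat $V$ in the same way. The columns remain orthonormal, and all squared row norms now lie in $[1/(2L),1/L]$. The new $Z$ is $J_1ZJ_2^T$, where $J_1$ and $J_2$ have orthonormal columns, so its norm is unchanged.

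By Theorem 2.2, the rows of each new matrix split into $L$ blocks of squared spectral norm at most $4/L$. Comparing traces shows that each block has at most $8q$ rows. These partitions cut $Z$ into $L^2$ blocks $Z^{\alpha\beta}$.

For unit vectors $x$ and $y$, the variable $x^TZ^{\alpha\beta}y$ is centered. By (17), it is $(4/L)$-Lipschitz in $\Gamma$. The norm of a block is at most twice the maximum of this variable over a pair of $\frac14$-nets. Hence
$$\mathbb P\big(\|Z^{\alpha\beta}\|>8s/L\big)\le9^{16q}e^{-s^2/2}.$$
Integrating gives
$$\mathbb E\|Z^{\alpha\beta}\|^2\le64L^{-2}(32q\log9+2)\le5000\,q/L^2.$$
Since $\|Z\|^2\le\sum_{\alpha,\beta}\|Z^{\alpha\beta}\|^2$, Markov's inequality shows that $\|Z\|\le100\sqrt q$ with probability at least $1/2$.

**Lower bound.** Return to the original $U$ and $V$. For a unit vector $y\in\mathbb R^k$, let $f_y=\|U^TZVy\|$. Gaussian integration by parts gives $\mathbb E[Z_{ij}\Gamma]=e^{-1/2}u_iv_j^T$. Therefore
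$$\mathbb E\langle U^TZVy,\Gamma y\rangle=e^{-1/2}\sum_{i,j}\|u_i\|^2(v_j^Ty)^2=e^{-1/2}q.$$
Since $\mathbb E\|\Gamma y\|^2=q$, Cauchy–Schwarz gives $\mathbb Ef_y^2\ge q/e$. By (17), $f_y$ is 1-Lipschitz. Thus $\mathbb Ef_y\ge\sqrt{q/e-1}\ge0.6\sqrt q$, and
$$\mathbb P\big(f_y<\sqrt q/2\big)\le e^{-q/200}.$$

Take a $\frac1{400}$-net of the unit sphere of $\mathbb R^k$. The bound $f_y\ge\sqrt q/2$ holds on the whole net, except with probability at most $801^ke^{-10k}<1/2$. Some $\Gamma$ therefore satisfies both this bound and $\|Z\|\le100\sqrt q$. For that $\Gamma$, every unit vector $y$ has
$$f_y\ge\sqrt q/2-100\sqrt q/400=\sqrt q/4.\qquad∎$$

## Appendix C. Maximal volume can lose a logarithm

We show that, for general centers $C$, the logarithm in Theorem 4.2(b) is necessary.

Let $n=2d\ge4$ be a power of two. Let $H$ consist of the first $d$ columns of a Hadamard matrix of order $n$. Put
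$$L=\sum_{j\le d}\frac1j,\qquad v_j=(jL)^{-1/2},\qquad\Pi=I-vv^T,\qquad C=2H\Pi-H.$$
Every vertex of $\mathcal Q(C)$ has the form $B=2(H\Pi-F)$ with $F_{ij}\in\{0,H_{ij}\}$. Let $F$ have $xn$ nonzero entries.

Any $m$ entries of $v$ sum to at most $2\sqrt{m/L}$, so $\|Fv\|^2\le4xn/L$. Also $\|(H-F)\Pi\|_F^2\le n(d-x)$. Apply Hadamard's inequality in an orthonormal basis containing $v$, followed by the arithmetic–geometric mean inequality:
$$\operatorname{vol}(B/2)^2\le\frac{4xn}L\Big(\frac{n(d-x)}{d-1}\Big)^{d-1}\le\frac{4n^d}L\,xe^{1-x}.$$

Now consider the vertex whose sign matrix is $H$ with its first column replaced by an unused Hadamard column. The first column of $B/2$ has distance $\sqrt n/2$ from $\operatorname{range}(H)$. The other columns lie in that range and have squared volume $n^{d-1}v_1^2$. For this vertex, therefore, $\operatorname{vol}(B/2)^2\ge n^d/(4L)$.

A vertex of maximal volume must thus have $xe^{1-x}\ge1/16$, which forces $x\le6$. Consequently,
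$$\sigma_d(B)^2\le4\|Fv\|^2\le\frac{96\,n}L\le\frac{192\,r}{\log d}.$$
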